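# A Covariance Screening Approach to Clustering under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Feature screening followed by principal component analysis (PCA) is a standard way to cluster high-dimensional data, and its theory relies on weak dependence among the features. The IF-PCA method of [13] was analyzed for a diagonal covariance matrix. In their discussion of that method, Cai and Zhang [4] observed that features with no mean difference can become useful when the noise is correlated. They asked whether a screening step that uses covariances can remove the diagonality assumption.

We answer this question in the two-class rare and weak model of [12], with effects of random sign. The data matrix $X\in\mathbb R^{n\times p}$ has rows

$$X_i=\ell_i\mu+Z_i,\qquad Z_i\overset{i.i.d.}{\sim}N_p(0,\Sigma). \tag{1}$$

The labels $\ell_i$ are uniform on $\{-1,1\}$. Each $\mu_j$ equals $0$ with probability $1-\rho$, and $\pm\tau$ with probability $\rho/2$ each. All these variables are independent. Feature $j$ is *useful* if it belongs to $S=\mathrm{supp}(\mu)$. For fixed $\theta,v\in(0,1)$ and $\alpha>0$, we take

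$$n=\lceil p^\theta\rceil,\qquad s=p\rho=p^{1-v},\qquad \tau=p^{-\alpha}.$$

The unknown covariance matrix ranges over

$$\mathcal C=\{\Sigma\succeq0:\ \max_j\Sigma_{jj}\le1\}.$$

This condition only fixes the scale. The matrix may be dense or singular, and it may contain many strong latent factors. It does not depend on the realized $\mu$. Some such restriction is necessary, since $\Sigma=\mu\mu^\top/\tau^2$ makes clustering impossible.

Our main result identifies the critical signal strength for efficient clustering over $\mathcal C$ as

$$\tau_*=\max\Big\{s^{-1/2},\ \min\big(n^{-1/4},\,p^{1/8}(sn)^{-1/4}\big),\ p^{-1/4}\Big\}. \tag{2}$$

Above $\tau_*$ by any power of $p$, a polynomial-time method is consistent uniformly over $\mathcal C$. Below $\tau_*$ by any power of $p$, no low-degree polynomial can tell whether two observations have the same label. The result covers every sparsity level when $n\ge\sqrt p$, and every $\theta$ when $s\le\sqrt p$.

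Table 1 compares (2) with the boundary for $\Sigma=I$ found in [12], for which [15] gave low-degree evidence. For $s\le\sqrt p$, the diagonality assumption can be dropped with no change in the exponent. For larger $s$, dependence has a polynomial cost and produces up to two new phases.

Table 1: Critical signal strength for efficient clustering, up to factors $p^{o(1)}$. The last two rows assume $n\ge\sqrt p$.

| Useful features | $\Sigma=I$ | Unknown $\Sigma\in\mathcal C$ |
|---|---|---|
| $s\le\sqrt n$ | $s^{-1/2}$ | $s^{-1/2}$ |
| $\sqrt n\le s\le\sqrt p$ | $n^{-1/4}$ | $n^{-1/4}$ |
| $\sqrt p\le s\le p^{3/2}/n$ | $p^{1/4}s^{-1/2}n^{-1/4}$ | $p^{1/8}(sn)^{-1/4}$ |
| $s\ge p^{3/2}/n$ | $p^{1/4}s^{-1/2}n^{-1/4}$ | $p^{-1/4}$ |

The closest earlier result is Theorem 1.6 of [12], which allows colored noise whose eigenvalues are all within poly-logarithmic factors of one. Unknown covariance has also been studied in other settings. The EM method of [3] requires bounded eigenvalues, a sparse discriminant vector and a good initializer. The tractable marginal tests of [19] need effects of order $n^{-1/8}$ for balanced classes, and the efficient method of [5] needs $n\gtrsim p^2$. See also [10] for anisotropic mixtures without sparsity, and [14] for sparse PCA when the sparse direction is the leading eigenvector.

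The dense regime is related to finding a sparse vector planted in a subspace [1, 9, 16]. In particular, the level $p^{-1/4}$ corresponds to the threshold of [16] for a *Gaussian* subspace. Here the nuisance factors are arbitrary and may themselves have sparse loadings. The main new ingredient is a screening method that reaches the Gaussian threshold in this situation.

Section 2 presents the clustering method, Section 3 constructs the screening step for $s>\sqrt p$, and Section 4 proves the lower bound. Constants depend only on the fixed exponents, and $p$ is sufficiently large. "With high probability" means with probability $1-o(1)$, uniformly over $\mathcal C$. A vector is $o(1)$ if its Euclidean norm is. Running times count real arithmetic operations, and spectral decompositions are allowed.

## 2 A Clustering Method for General Covariance Structure

Fix $0<\delta\le v$, and set

$$\eta=p^{-\delta/20},\quad t=\lceil20/\delta\rceil,\quad m=2^{t+1},\quad s_0=s/m,\quad\lambda=s\tau^2,\quad\Lambda=(\lambda+p/n)/\eta.$$

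Note that $\eta^t\le1/p$.

The method first uses one group of features, nearly all useless, to regress strong factors out of the others. This step is in the spirit of adjustment by control genes [8]. The method then screens by covariances and applies a trimmed PCA to each selected set. For $s\le\sqrt p$ the screening uses common neighborhoods of a few seeds, a familiar device for planted cliques (see, e.g., [2]). We write $P_E$ for the orthogonal projection onto a subspace $E$.

---
**Algorithm 1** Clustering by covariance screening

---
**Input:** The data matrix $X$, and parameters $s,\tau,\delta$.

**Output:** Estimated labels $\hat\ell\in\{-1,1\}^n$.

1: Let $x_j^0$ be the $j$-th column of $X/\sqrt n$. Assign the features independently and uniformly to groups $I_0,\dots,I_{m-1}$.

2: Set $W=(I_n+\Lambda^{-1}\sum_{j\in I_0}x_j^0x_j^{0\top})^{-1}$ and $x_j=W^{1/2}x_j^0$.

3: If $s\le\sqrt p$, form the set $\{k\in I_1:\min_i|\langle x_{j_i},x_k\rangle|\ge\tau^2/2\}$ for each $(j_1,\dots,j_{2t})\in I_2^{2t}$. Otherwise, take the sets returned by Algorithm 2. Keep the sets of size at most $s/\eta$.

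4: For each retained set $\hat S$, start from $E=\mathbb R^n$ and repeat the following $t$ times. Put
$$J=\{j\in\hat S:\|P_Ex_j\|^2\le\tau^2(1+\eta^{10}\dim E)/\eta\},$$
and replace $E$ by the span of the eigenvectors of $\sum_{j\in J}P_Ex_jx_j^\top P_E$ with eigenvalues at least $\eta\lambda$.

5: For each final subspace $E$ and each $j\in I_1$, form the candidate $z=\mathrm{sign}(P_Ex_j)\in\{-1,1\}^n$.

6: Let $\mathcal K$ be the convex hull of the vectors $\pm x_j^0/\tau$, $j\le p$. Return a candidate minimizing $\mathrm{dist}(z/\sqrt n,\mathcal K)$, computed to accuracy $1/p$. If there is no candidate, return any labels.

---

Let $\mathrm{Hamm}(\hat\ell,\ell)$ be the smaller of the Hamming distances from $\hat\ell$ to $\ell$ and to $-\ell$.

**Theorem 1** *Suppose that $\theta\ge1/2$ or $v\ge1/2$, and that $\tau\ge p^\delta\tau_*$. Then Algorithm 1 runs in time $p^{C(\delta)}$, and*

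$$\sup_{\Sigma\in\mathcal C}\mathbb E\Big[\frac1n\mathrm{Hamm}(\hat\ell,\ell)\Big]\to0.$$

*Proof:* Put $\kappa=(1+\rho\Lambda)\log^2p$. The assumptions give

$$\lambda\ge\eta^{-40},\qquad n\tau^2\ge\eta^{-40},\qquad\rho\le\eta^{20},\qquad\kappa\le\eta^{10}\lambda, \tag{3}$$

where the last bound uses $\rho\Lambda/\lambda=(\rho+1/(n\tau^2))/\eta$.

We use the matrix Chernoff inequality [18, Theorem 1.1] in the following form. Let $Y$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $R$, with $aI\preceq\mathbb EY\preceq bI$. Then

$$P(\lambda_{\min}(Y)\le a/2)\le ne^{-a/(8R)},\qquad P(\lambda_{\max}(Y)\ge x)\le n2^{-x/R}\quad(x\ge2eb).$$

The proof has four steps.

**Step 1.** The effect of the regression.

Write $y=\ell/\sqrt n$ and $x_j^0=g_j^0+\mu_jy$. Define

$$g_j=W^{1/2}g_j^0,\qquad\xi=W^{1/2}y,\qquad u=W^{-1/2}y.$$

Then $x_j=g_j+\mu_j\xi$, $\langle u,\xi\rangle=1$ and $\|\xi\|\le1\le\|u\|$. We show that, with high probability, each group has size $(1+o(1))p/m$ and

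$$\max_j\|g_j\|\le2,\qquad\sum_jg_jg_j^\top\preceq C\Lambda I,\qquad\|u-y\|+\|\xi-y\|=o(1), \tag{4}$$

$$\max_j|\langle u,g_j\rangle|\lesssim\frac{\log p}{\sqrt n},\qquad\max_j|\langle\xi,g_j\rangle|\lesssim\Big(\frac1{\sqrt n}+\frac\tau{\sqrt\Lambda}\Big)\log p=o(\tau). \tag{5}$$

Scalar tail bounds give the group sizes, together with $\|g_j^0\|\le2$, $\|\mu\|^2\le2\lambda$ and $|\langle y,g_j^0\rangle|\lesssim\log p/\sqrt n$ for all $j$. Since $\langle u,g_j\rangle=\langle y,g_j^0\rangle$, the first claims in (4) and (5) follow. Also,

$$\|\xi-y\|^2\le\|u-y\|^2\le y^\top W^{-1}y-1=\Lambda^{-1}\sum_{j\in I_0}\langle y,x_j^0\rangle^2\lesssim\eta\log^2p.$$

Let $\Gamma=\sum_jg_j^0g_j^{0\top}$, and let $\Gamma_0$ be the same sum over $I_0$. Condition on the noise and conjugate $\Gamma_0+\Lambda I$ by $(\Gamma+\Lambda I)^{-1/2}$. After splitting the deterministic term into small pieces, the Chernoff inequality applies with $a=1/m$ and $R=4/\Lambda$. It yields $\Gamma\preceq2m(\Gamma_0+\Lambda I)$ with high probability. Moreover,

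$$\Gamma_0\preceq2\sum_{j\in I_0}x_j^0x_j^{0\top}+4\lambda I.$$

Hence $\Gamma\preceq C\Lambda W^{-1}$, which completes (4).

Finally, let $W_0=(I+\Gamma_0/\Lambda)^{-1}$ and $z_0=\sum_{j\in I_0}\mu_jg_j^0$. By Markov's inequality, $\|z_0\|\le\lambda$ with high probability. Applying the identity

$$W^{-1}=W_0^{-1}+\Lambda^{-1}(yz_0^\top+z_0y^\top+\|\mu_{I_0}\|^2yy^\top)$$

to $Wy$ gives $Wy=c_1W_0y-c_2W_0z_0/\Lambda$, with $|c_1|,|c_2|\le2$. The matrix $W_0$ and the noise are independent of $(y,\mu)$, and $\sum_{j\in I_0}(g_j^{0\top}W_0g_k^0)^2\le4\Lambda$. Hoeffding's inequality therefore gives, simultaneously for all $k$,

$$|y^\top W_0g_k^0|\lesssim\log p/\sqrt n,\qquad|z_0^\top W_0g_k^0|\lesssim\tau\sqrt\Lambda\log p.$$

Since $\langle\xi,g_k\rangle=y^\top Wg_k^0$, this proves (5).

In Steps 2 and 3, and throughout Section 3, we condition on the noise, the labels, the groups and $\mu_{I_0}$, and assume these bounds. The remaining $\mu_j$ are still independent, with their original distribution. Call a group $I\ne I_0$ *regular* if

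$$\big||S\cap I|-\rho|I|\big|\le s^{2/3},\qquad\Big\|\sum_{j\in S\cap I}g_jg_j^\top\Big\|\le\kappa. \tag{6}$$

By the scalar and matrix Chernoff inequalities, each group is regular with probability at least $1-p^{-2}$.

**Step 2.** With high probability, one retained set contains at least half of $S\cap I_1$.

For $s>\sqrt p$ this is Theorem 2 below. Suppose $s\le\sqrt p$. Then

$$\frac\Lambda{p\tau^4}=\frac1\eta\Big(\frac{s^2}{p\lambda}+\frac1{n\tau^4}\Big)\le\eta^{10}.$$

For useful $j\in I_2$ and any $k\in I_1$, (4) and (5) give

$$\langle x_j,x_k\rangle=\langle g_j,x_k\rangle+\mu_j\mu_k+o(\tau^2).$$

Call $j\in I_2$ *bad for $k$* if $|\langle g_j,x_k\rangle|>\tau^2/4$. By (4), there are $O(\Lambda/\tau^4)=O(\eta^{10}p)$ such indices, and they do not depend on $\mu_{I_2}$. A binomial tail bound shows that, with high probability, at most a fraction $\eta$ of $S\cap I_2$ is bad for each $k$.

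Draw $2t$ seeds independently and uniformly from $S\cap I_2$. A useless $k$ is selected only if every seed is bad for it. A useful $k$ is omitted only if some seed is bad for it. The expected number of selected useless features is thus at most $p\eta^{2t}\le1/p$, and the expected fraction of omitted useful features is at most $2t\eta$. Some choice of seeds therefore gives the required set.

**Step 3.** One candidate is close to $\pm\ell$.

Let $I_1$ be regular, and take the set $\hat S$ from Step 2. Consider one update from $E$ to $E'\subseteq E$. By (3) and (6),

$$\sum_{j\in S\cap I_1}\|P_Ex_j\|^2\lesssim\lambda(1+\eta^{10}\dim E).$$

Trimming thus removes $O(\eta s)$ useful features, so $|J\cap S|\gtrsim s$. Since $|J|\le s/\eta$, a trace bound gives

$$\dim E'\le\eta^{-3}+\eta^7\dim E.$$

Let $f=(P_E-P_{E'})\xi$, so that $\langle f,\xi\rangle=\|f\|^2$. By the definition of $E'$ and (6),

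$$\eta\lambda\|f\|^2\ge\sum_{j\in J\cap S}\big(\langle f,g_j\rangle+\mu_j\|f\|^2\big)^2\ge c\lambda\|f\|^4-\kappa\|f\|^2.$$

Hence $\|f\|^2\lesssim\eta$. After $t$ updates, we have $\dim E\le3\eta^{-3}$ and $P_E\xi=\xi+o(1)$. By (6), some useful $j\in I_1$ satisfies

$$\|P_Eg_j\|^2\lesssim\kappa\dim E/s\lesssim\eta^7\tau^2.$$

For this feature $P_Ex_j=\mu_j(y+o(1))$, and its sign vector has $o(n)$ errors.

**Step 4.** The selection rule is consistent.

We now remove the conditioning. The point $y+\|\mu\|^{-2}\sum_j\mu_jg_j^0$ belongs to $\mathcal K$, and its squared distance from $y$ is $O_P(1/\lambda)$. By Step 3, $\mathrm{dist}(\hat\ell/\sqrt n,\mathcal K)=o(1)$ with high probability.

Let $k=\lceil1/(\eta\tau^2)\rceil$. Sampling from a convex combination (Maurey's argument) shows that every point of $\mathcal K$ is within $3\sqrt\eta$ of an average of $k$ vectors $\pm x_j^0/\tau$. So $\hat\ell/\sqrt n$ is within $\varepsilon$ of such an average, for a deterministic $\varepsilon=o(1)$. There are at most $(2p)^k=e^{o(n)}$ averages. Given $(\mu,\ell)$, each has the form $(a\ell+bG)/\sqrt n$, with fixed $a\in\mathbb R$, fixed $b\ge0$ and $G\sim N(0,I_n)$.

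Fix $\zeta>0$. If $b>\zeta$, the probability that half of the entries of $a\ell+bG$ lie within $2\varepsilon$ of $\pm1$ is at most $2^n(8\varepsilon/\zeta)^{n/2}$. Also $P(\|G\|>2\sqrt n)\le e^{-n/2}$. By a union bound, with high probability the average close to $\hat\ell/\sqrt n$ has $b\le\zeta$, and $\|\hat\ell-a\ell\|\le3\zeta\sqrt n$. This implies $\mathrm{Hamm}(\hat\ell,\ell)\le9\zeta^2n$. Since $\zeta$ is arbitrary, consistency follows.

All lists and matrices in the two algorithms have size $p^{O(1)}$, and each distance to $\mathcal K$ is found by a convex quadratic program. This gives the running time. ∎

Step 4 also shows that a search over all $2^n$ sign vectors is consistent over $\mathcal C$ whenever $\tau\ge p^\delta(s\wedge n)^{-1/2}$. Any barrier above that level is therefore computational.

## 3 Screening When Pairwise Covariances Are Too Weak

Throughout this section $s>\sqrt p$ and the conditions of Theorem 1 hold, so $n\ge\sqrt p$. The signal $\tau^2$ in a single covariance may now be far below its noise. From (2) we have $\sqrt p\,\tau^2\ge\eta^{-40}$ and $ns\tau^4\ge\eta^{-80}\sqrt p$. Together with (3), these give

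$$\frac\Lambda n\le\frac\Lambda{\sqrt p}\le\eta^{10}s\tau^4,\qquad\frac{\Lambda^2}p\le\eta^{10}s\tau^4. \tag{7}$$

We construct a linear test that nearly preserves the tensor product of the support indicator and the label vector. When one factor is held at its true value, the test shrinks nearly every direction in the other factor. Nesting such tests makes the total weight of the surviving directions bounded. A counting argument then finds the support, without knowledge of either true factor.

For a group $I$ and $e\in\mathbb R^I$, let $A_I(e)=\sum_{j\in I}e_jx_jx_j^\top$. The matrix $H_I=(\langle x_j,x_k\rangle^2)_{j,k\in I}$ satisfies $e^\top H_Ie=\|A_I(e)\|_F^2$. Let $Q_I$ be its spectral projection for eigenvalues at most

$$h=(1+s\tau^4)/\eta.$$

For distinct groups $I$ and $O$, define $T_{IO}:\mathbb R^I\otimes\mathbb R^n\to\mathbb R^O\otimes\mathbb R^n$ by

$$T_{IO}(e\otimes f)=\sum_{l\in O}\langle f,x_l\rangle\ \mathbf e_l\otimes A_I(e)x_l,$$

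where the $\mathbf e_l$ are coordinate vectors. Its bilinear form against $e'\otimes f'$ is $f^\top A_O(e')A_I(e)f'$, so $T_{IO}^\top=T_{OI}$. The use of rearranged tensor indices to recognize rank-one structure is related to [6].

Put $\sigma=s_0\tau^4$. Obtain $\bar T_{IO}$ from $T_{IO}$ by replacing each singular value $x$ by $\min(1,2x/\sigma)$, and set

$$B_{IO}=\bar T_{IO}(Q_I\otimes I_n).$$

This map is a contraction.

A *leg* is a copy of $\mathbb R^n$, or of $\mathbb R^I$ for a group $I$. A *depth-$k$ test* of a leg is a contraction defined on the tensor product of that leg with $2^k-1$ further legs, called *controls*. At depth zero it is the identity. At depth $k+1$ it is built as follows.

* If the leg is $\mathbb R^I$, add a control $\mathbb R^n$ and take an unused group $O$. If the leg is $\mathbb R^n$, take unused groups $I,O$ and add the control $\mathbb R^I$.
* Apply $B_{IO}$. Then apply a depth-$k$ test to each of its two output legs, using disjoint collections of unused groups.

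The group $I_0$ is never used, and the other $m-1$ groups suffice for depth $t$. Below, $\mathrm{tr}_1$ denotes the partial trace over the first leg, that is, the sum of the diagonal blocks indexed by that leg.

---
**Algorithm 2** Screening by nested tests

---
**Input:** The vectors $x_j$, the groups, and parameters $s,\tau,\delta$.

**Output:** A list of subsets of $I_1$.

1: Form the depth-$t$ test $\mathcal B$ of $\mathbb R^{I_1}$. Let $\mathcal H$ be the tensor product of its controls, and let $\Pi=\mathcal B^\top\mathcal B$.

2: Let $P$ be the spectral projection of $\mathrm{tr}_1\Pi$ for eigenvalues at most $\log^2p$. Set $G=\Pi(\mathrm{Id}\otimes P)$.

3: Let $N=t(2^t+2)$. On $(\mathbb R^{I_1})^{\otimes N}\otimes\mathcal H$, form $V=G_N\cdots G_1$, where $G_i$ applies $G$ to the $i$-th leg and $\mathcal H$.

4: For $\mathbf j\in I_1^N$, let $V_{\mathbf j}$ be the corresponding block of rows. Set $\mathcal A_N=\{\mathbf j:\|V_{\mathbf j}\|_F^2\ge s^{-N}\}$.

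5: For $k=N,\dots,1$ and each $\mathbf j\in I_1^{k-1}$, form $\{l:(\mathbf j,l)\in\mathcal A_k\}$. If this set has at most $s/\eta$ elements, add it to the output. Otherwise put $\mathbf j$ in $\mathcal A_{k-1}$.

---

**Theorem 2** *In the setting of this section, with high probability one of the sets returned by Algorithm 2 contains at least half of $S\cap I_1$.*

*Proof:* Let $w_I^0\in\mathbb R^I$ have entries $(1\{j\in S\}-\rho)/\sqrt{s_0}$. Define the *target* of a leg $\mathbb R^I$ to be $w_I=w_I^0/\|w_I^0\|$, and the target of a leg $\mathbb R^n$ to be $\bar u=u/\|u\|$. For a regular group, $\|w_I^0\|=1+o(1)$. The proof has five steps.

**Step 1.** Preliminary bounds.

Put

$$a_j=\langle u,x_j\rangle=\mu_j+\langle u,g_j\rangle,\qquad b_j=\langle\xi,x_j\rangle=\mu_j\|\xi\|^2+\langle\xi,g_j\rangle.$$

For a regular group $I$, (4) gives $\|\sum_{j\in I}x_jx_j^\top\|\lesssim\Lambda$. In particular, $\sum_{j\in I}(a_j^2+b_j^2)\lesssim\Lambda$. We claim also that

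$$(a_jb_j)_{j\in I}=\tau^2\sqrt{s_0}\,(w_I+o(1)),\qquad\sum_{j\in I}b_j^2x_jx_j^\top\preceq Cs\tau^4(\xi\xi^\top+\eta I_n). \tag{8}$$

For the first claim, write $a_jb_j=\mu_j^2\|\xi\|^2+\mu_j\langle\xi,g_j\rangle+\langle u,g_j\rangle b_j$. By (5) and (7), the last two terms have total squared norm $o(s\tau^4)+O(\Lambda\log^2p/n)=o(s\tau^4)$.

For the second claim, (6) bounds the contribution of the useful features by $C\tau^2(\lambda\xi\xi^\top+\kappa I_n)$. By (4) and (5), the useless features contribute at most $C(\Lambda/n+\tau^2)\log^2p$ in operator norm. Now apply (3) and (7).

Next, for any group $I\neq I_0$, put $z=\sum_{j\in I}\mu_jg_j$. Expanding $x_jx_j^\top$ gives $A_I(w_I^0)=c_I\xi\xi^\top+\Delta_I$, where $c_I=(1-\rho)\|\mu_I\|^2/\sqrt{s_0}$ and

$$\sqrt{s_0}\,\Delta_I=(1-\rho)(z\xi^\top+\xi z^\top)+\sum_{j\in I}(1\{j\in S\}-\rho)g_jg_j^\top.$$

For regular $I$, $c_I=(1+o(1))\tau^2\sqrt{s_0}$. Both $z$ and the last sum have independent centered terms. Computing their variances and using (4), we obtain, for each fixed $x$,

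$$\mathbb E\|\Delta_Ix\|^2\lesssim\tau^2\langle\xi,x\rangle^2+\frac\Lambda p\|x\|^2,\qquad\mathbb E\|\Delta_I\|_F^2\lesssim1. \tag{9}$$

Since $\|Q_Iw_I-w_I\|^2\le\|A_I(w_I)\|_F^2/h$, it follows that

$$\mathbb E\|Q_Iw_I-w_I\|^2\lesssim\eta. \tag{10}$$

**Step 2.** With high probability, $B_{IO}(w_I\otimes\bar u)=w_O\otimes\bar u+o(1)$.

We have

$$T_{IO}(w_I^0\otimes u)=c_I(a_lb_l)_{l\in O}\otimes\xi+\sum_{l\in O}a_l\,\mathbf e_l\otimes\Delta_Ix_l.$$

For regular groups, the first term is $\sigma(w_O\otimes\bar u+o(1))$ by (4) and (8). Given $\mu_O$ with $O$ regular, the expected squared norm of the second term is at most

$$C\sum_{l\in O}a_l^2(\tau^2b_l^2+\Lambda/p)\lesssim s\tau^6+\Lambda^2/p=o(\sigma^2),$$

by (3) and (7)–(9). The same argument applies to $T_{IO}^\top=T_{OI}$. Consequently, the vector $\psi=(w_I\otimes\bar u,\,w_O\otimes\bar u)$ satisfies $\|\mathcal T\psi-\psi\|=o(1)$ with high probability, where

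$$\mathcal T=\sigma^{-1}\begin{pmatrix}0&T_{IO}^\top\\T_{IO}&0\end{pmatrix}.$$

The function $q(x)=\max(-1,\min(1,2x))$ is odd and 2-Lipschitz, and $q(1)=1$. The spectral theorem gives $\|q(\mathcal T)\psi-\psi\|=o(1)$. The lower left block of $q(\mathcal T)$ is $\bar T_{IO}$, so the claim follows from (10).

**Step 3.** The test shrinks the other directions.

Say that a positive semidefinite matrix $M$ has *level* $\gamma$ if $M\preceq R+C\gamma\,\mathrm{Id}$ for some $R\succeq0$ with $\mathrm{tr}\,R\le C$. Define contractions

$$B_1e=B_{IO}(e\otimes\bar u),\qquad B_2f=B_{IO}(w_I\otimes f).$$

We show that $\mathbb E[B_1^\top B_1\mid\mu_I]$, for regular $I$, and $\mathbb E[B_2^\top B_2]$ both have level $\eta$. In both cases we use $\|\bar T_{IO}\phi\|\le2\|T_{IO}\phi\|/\sigma$.

By (5), $a_l^2\lesssim\mu_l^2+\log^2p/n$. Also $x_lx_l^\top\preceq2g_lg_l^\top+2\mu_l^2\xi\xi^\top$. Hence

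$$\mathbb E\sum_{l\in O}a_l^2x_lx_l^\top\preceq C\Big(s\tau^4\xi\xi^\top+\frac{\Lambda^2}pI_n\Big).$$

Since $\|A_I(Q_Ie)\|_F^2\le h\|e\|^2$, this gives

$$\mathbb E\big[\|B_1e\|^2\mid\mu_I\big]\lesssim\frac{\|A_I(Q_Ie)\xi\|^2}{s\tau^4}+\frac{\Lambda^2h}{ps^2\tau^8}\|e\|^2.$$

The last coefficient is at most $\eta$ by (7). By (8), the map $e\mapsto A_I(e)\xi=\sum_je_jb_jx_j$ has largest squared singular value $O(s\tau^4)$, and all the others are $O(\eta s\tau^4)$. Composition with $Q_I$ cannot increase singular values. This proves the claim for $B_1$.

For $B_2$, start from

$$\|B_2f\|\le\|\bar T_{IO}(w_I\otimes f)\|+\|Q_Iw_I-w_I\|\,\|f\|.$$

Irregular groups contribute at most $2p^{-2}\|f\|^2$ to $\mathbb E\|B_2f\|^2$. For regular $O$, (9) and (10) bound the remaining conditional expectation given $\mu_O$ by

$$C\sigma^{-2}\sum_{l\in O}\langle f,x_l\rangle^2\big(s\tau^4b_l^2+\Lambda/p\big)+C\eta\|f\|^2\lesssim\langle f,\xi\rangle^2+\eta\|f\|^2,$$

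where we used (7) and (8). This proves the claim for $B_2$.

**Step 4.** Nesting multiplies the levels.

For a depth-$k$ test $\mathcal B_k$, let $U$ be the tensor product of the targets of its controls. Define the symmetric matrix $M_k$ by $e^\top M_ke=\|\mathcal B_k(e\otimes U)\|^2$. We claim that $\mathbb EM_k$ has level $\eta^k$, with constants depending on $k$. If the tested leg is $\mathbb R^I$, the expectation is conditional on $\mu_I$, with $I$ regular.

The claim is immediate for $k=0$. By construction,

$$M_{k+1}=B_*^\top(M_k'\otimes M_k'')B_*,$$

where $B_*$ is $B_1$ or $B_2$, and $M_k',M_k''$ belong to the two output legs. Given $(\mu_I,\mu_O)$, these two matrices are independent, because their tests use disjoint new groups. For regular $O$, the induction hypothesis gives

$$\mathbb E[M_k'\otimes M_k''\mid\mu_I,\mu_O]\preceq R'\otimes R''+C\eta^k\,\mathrm{Id},\qquad\mathrm{tr}(R'\otimes R'')\le C.$$

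Set $R'=0$ for irregular $O$. Then

$$\mathbb EM_{k+1}\preceq\mathbb E[B_*^\top(R'\otimes R'')B_*]+p^{-2}\,\mathrm{Id}+C\eta^k\,\mathbb E[B_*^\top B_*].$$

The first two terms have bounded trace, since $B_*$ is a contraction and each leg has dimension at most $p$. The last term has level $\eta^{k+1}$ by Step 3. This completes the induction.

Now take the test in Algorithm 2, and write $w=w_{I_1}$. Since $p\eta^t\le1$, Markov's inequality shows that, with high probability,

$$U^\top(\mathrm{tr}_1\Pi)U=\mathrm{tr}\,M_t\le\log p.$$

Thus $\|PU-U\|^2\le1/\log p$. The test consists of a bounded number of contractions, so Step 2 gives $\|\mathcal B(w\otimes U)\|=1-o(1)$. As $0\preceq\Pi\preceq\mathrm{Id}$, we conclude that

$$G(w\otimes U)=w\otimes U+o(1),\qquad\mathrm{tr}_1(G^\top G)\preceq P(\mathrm{tr}_1\Pi)P\preceq(\log^2p)\,\mathrm{Id}. \tag{11}$$

**Step 5.** Counting the selected tuples.

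In $V^\top V$, take the partial traces over legs $N,N-1,\dots,1$ in turn. Only $G_i$ acts on leg $i$, so (11) gives

$$\|V\|_F^2\le(\log p)^{2N}\dim\mathcal H\le p^{2^t+1}.$$

Therefore $|\mathcal A_N|\le s^Np^{2^t+1}<(s/\eta)^N$. Since $|\mathcal A_{k-1}|\le\eta|\mathcal A_k|/s$, the set $\mathcal A_0$ is empty.

On the other hand, the unit vector $\Psi=w^{\otimes N}\otimes U$ satisfies $V\Psi=\Psi+o(1)$ by (11). Let $S_1=S\cap I_1$. For $\mathbf j\in S_1^N$,

$$\|\Psi_{\mathbf j}\|=(1+o(1))s_0^{-N/2}\ge2s^{-N/2}.$$

If also $\mathbf j\notin\mathcal A_N$, then $\|(V\Psi)_{\mathbf j}\|<s^{-N/2}$, and this block contributes at least $s^{-N}$ to $\|V\Psi-\Psi\|^2$. Writing $\pi_k$ for the fraction of $S_1^k$ outside $\mathcal A_k$, we obtain $\pi_N=o(1)$, whereas $\pi_0=1$.

Suppose that no output set contains half of $S_1$. Then every tuple in $S_1^{k-1}\setminus\mathcal A_{k-1}$ has at least half of its extensions by $S_1$ outside $\mathcal A_k$. Hence $\pi_k\ge\pi_{k-1}/2$, and $\pi_N\ge2^{-N}$. This is a contradiction, since $N$ is fixed. ∎

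## 4 The Cost of Dependence

We now show that (2) is optimal in the low-degree estimation framework of [17]. The labels are identifiable only up to sign, so the quantity to be estimated is $\ell_1\ell_2$. The trivial estimator $0$ has squared risk one.

**Theorem 3** *Let $\theta,v\in(0,1)$, and suppose $\tau\le p^{-\delta}\tau_*$ for some fixed $\delta>0$. There is a random matrix $\Sigma\succeq I_p/2$, independent of $(\mu,\ell)$ and belonging to $\mathcal C$ with probability $1-o(1)$, such that*

$$\inf_{\deg f\le p^{\delta/5}}\mathbb E\big(f(X)-\ell_1\ell_2\big)^2\to1,$$

*where the infimum is over real polynomials in the entries of $X$.*

The construction hides the labels among Gaussian factors of the same strength. It builds on the hidden-direction constructions in [5, 7, 16].

*Proof:* Let $a^2=\rho\tau^2$ and $d=\lfloor1/(4a^2)\rfloor$. Draw $o$ uniformly from the unit sphere in $\mathbb R^d$, and let $A\in\mathbb R^{p\times d}$ have independent standard Gaussian rows $A_k$. Set

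$$\Sigma=a^2A(I-oo^\top)A^\top+I_p/2.$$

Since $\max_k\|A_k\|^2\le2d$ with probability $1-o(1)$, this matrix has the stated properties.

If $s\le\sqrt n$, then $\mu^\top\Sigma^{-1}\mu\le2\|\mu\|^2\to0$ in probability. In this case

$$\mathbb E[\ell_1\ell_2\mid X,\mu,\Sigma]=\tanh(\mu^\top\Sigma^{-1}X_1)\tanh(\mu^\top\Sigma^{-1}X_2)\to0$$

in $L^2$, and the conclusion holds for all estimators. For $s>\sqrt n$, we proceed in three steps.

**Step 1.** A Hermite representation.

Let $F\in\mathbb R^{n\times d}$ have rows $F_i\sim N(\ell_io,I-oo^\top)$, independently given $(o,\ell)$. Let the $E_k$ be independent $N(0,I_n)$ vectors. The $k$-th column of $X$ can be written as

$$aF(I-oo^\top)A_k+\mu_k\ell+E_k/\sqrt2.$$

Define $X^\circ$ to have columns $aFA_k+E_k/\sqrt2$. Since $Fo=\ell$, this amounts to replacing $\mu_k$ by the independent Gaussian variable $a\langle o,A_k\rangle$.

Let $g\sim N(0,1)$, and let $\mathrm{He}_r(x)=\mathbb E(x+\mathrm ig)^r$ be the Hermite polynomials. Put $\nu_r=\mathbb E(\mu_1+\mathrm iag)^r$. For every univariate polynomial $\phi$,

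$$\mathbb E\phi(\mu_1)=\sum_r\frac{\nu_r}{r!}\,\mathbb E\phi^{(r)}(ag). \tag{12}$$

For a standard Gaussian vector $G$, write $h_r(G;c)=\|c\|^r\mathrm{He}_r(\langle c,G\rangle/\|c\|)$. We use the standard identities

$$\mathbb E[\langle c,\nabla\rangle^r\phi(G)]=\mathbb E[\phi(G)h_r(G;c)],\qquad\mathbb E[h_r(G;c)h_{r'}(G;c')]=1\{r=r'\}\,r!\,\langle c,c'\rangle^r.$$

Differentiation along $\ell$ in column $k$ of $X^\circ$ is the same as differentiation along $c$ in $G_k$, for either of the following choices:

$$(G_k,c)=\begin{cases}(E_k,\sqrt2\,\ell),&\text{used when }s\le p^{3/2}/n,\\(A_k,o/a),&\text{used when }s>p^{3/2}/n.\end{cases}$$

Let $\mathbb Q$ be the law under which all entries of $F,A,E$ are independent standard Gaussians. Apply (12) in each column, integrate by parts in $G_k$, and then expand in each $\langle o,F_i\rangle$. For every polynomial $\phi$, this gives

$$\mathbb E[\phi(X)\mid o,\ell]=\mathbb E_{\mathbb Q}[\phi(X^\circ)L^{o,\ell}], \tag{13}$$

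where

$$L^{o,\ell}=\prod_{i=1}^n\Big(\sum_r\frac{\mathrm{He}_r(\ell_i)}{r!}h_r(F_i;o)\Big)\prod_{k=1}^p\Big(\sum_r\frac{\nu_r}{r!}h_r(G_k;c)\Big).$$

This is a formal series, of which only finitely many terms contribute to (13). Let $L_r^{o,\ell}$ be its part of total Hermite degree $r$. Averaging over $(o,\ell)$, define $L_r=\mathbb EL_r^{o,\ell}$ and $L_r'=\mathbb E[\ell_1\ell_2L_r^{o,\ell}]$. Then $L_0=1$ and $L_0'=0$. Norms of functions below are taken under $\mathbb Q$.

**Step 2.** For all $r\ge1$, $\ \|L_r\|_2^2+\|L_r'\|_2^2\le(Crp^{-\delta/2})^r$.

Let $(o',\ell')$ be an independent copy of $(o,\ell)$. By orthogonality, $\mathbb E_{\mathbb Q}[L_r^{o,\ell}L_r^{o',\ell'}]$ is the coefficient of $x^r$ in

$$\prod_{i=1}^nK(\ell_i\ell_i'z)\cdot\chi(x\langle c,c'\rangle)^p,\qquad z=x\langle o,o'\rangle, \tag{14}$$

where $K(z)=\sum_r\mathrm{He}_r(1)^2z^r/r!$ and $\chi(z)=\sum_r\nu_r^2z^r/r!$. The two squared norms are expectations of this coefficient, with an extra factor $\ell_1\ell_2\ell_1'\ell_2'$ in the case of $L_r'$.

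We have $\mathrm{He}_2(1)=0$ and $\nu_1=\nu_2=\nu_3=0$. Using $\mathbb E|g|^r\le\sqrt{r!}$, we also have $\mathrm{He}_r(1)^2\le4^{r+1}r!$ and, for $r\ge4$,

$$|\nu_r|\le a^r\mathbb E|g|^r+\rho\,\mathbb E(\tau+a|g|)^r\le3\rho(2\tau)^r\sqrt{r!}.$$

For complex $z$, it follows that

$$K(z)=1+z+O(|z|^3)\quad(|z|\le1/8),\qquad|\chi(z)-1|\lesssim\rho^2\tau^8|z|^4\quad(\tau^2|z|\le1/8).$$

Put $Y=1+\sqrt d\,|\langle o,o'\rangle|+|\langle\ell,\ell'\rangle|/\sqrt n$. This variable is sub-Gaussian, so $\mathbb EY^{2r}\le(Cr)^r$.

First suppose $s\le p^{3/2}/n$. The assumption on $\tau$ gives

$$n/d\lesssim p^{-2\delta},\qquad\tau^2\sqrt n\le p^{-2\delta},\qquad p\rho^2\tau^8n^2\le p^{-8\delta}.$$

On the circle $|x|=p^{\delta/2}/Y^2$, the absolute value of (14) is therefore at most

$$\exp\big(|z\langle\ell,\ell'\rangle|+Cn|z|^2+Cp\rho^2\tau^8|x\langle\ell,\ell'\rangle|^4\big)=O(1).$$

Cauchy's estimate bounds the coefficient of $x^r$ by $Cp^{-\delta r/2}Y^{2r}$, and taking expectations proves the claim.

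Now suppose $s>p^{3/2}/n$. Then $\tau^4\le p^{-1-4\delta}$ and $s\ge\sqrt p$, so

$$n/d^2\lesssim p^{-4\delta},\qquad\tau^2\sqrt d\le p^{-\delta},\qquad p\rho^2\tau^8d^2\le p^{-4\delta}.$$

Here $c$ does not depend on the labels, and we average over $\ell,\ell'$ first. Each factor $K$ with $i>2$ becomes $1+O(|z|^4)$, and the first two factors remain bounded. Omit the label term from $Y$. Since $a^{-2}\asymp d$, the resulting function is bounded on $|x|=p^{\delta/2}/Y^2$ by

$$C\exp\big(Cp^{2\delta}n/d^2+Cp^{2\delta}\,p\rho^2\tau^8d^2\big)=O(1).$$

Cauchy's estimate again proves the claim.

**Step 3.** From Hermite coefficients to estimation.

Let $f$ have degree at most $D=\lfloor p^{\delta/5}\rfloor$. Then $\phi=f(X^\circ)$ has degree at most $2D$ in $(F,A,E)$. Gaussian hypercontractivity [11, Chapter 5] states that a polynomial $P$ of degree at most $r$ satisfies $\|P\|_q\le(q-1)^{r/2}\|P\|_2$ for $q\ge2$. With $q=2D+1$, (13) and Hölder's inequality give

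$$\begin{aligned}
\big|\mathbb Ef(X)^2-\|\phi\|_2^2\big|&\le\sum_{r=1}^{4D}\|L_r\|_q\,\|\phi\|_{2q/(q-1)}^2\\
&\le e^2\|\phi\|_2^2\sum_{r=1}^{4D}(CD^2p^{-\delta/2})^{r/2}=o(1)\,\|\phi\|_2^2.
\end{aligned}$$

By (13) and Step 2, we also have

$$|\mathbb E[\ell_1\ell_2f(X)]|\le\|\phi\|_2\sum_{r=1}^{2D}\|L_r'\|_2=o(1)\,\|\phi\|_2.$$

Thus $|\mathbb E[\ell_1\ell_2f(X)]|\le o(1)\sqrt{\mathbb Ef(X)^2}$ uniformly in $f$. Expanding the squared risk completes the proof. ∎

Theorems 1 and 3 together give the last column of Table 1. Theorem 3 is an unconditional statement about polynomials. For general polynomial-time algorithms, it is evidence of hardness rather than a proof.

Several questions remain open. When $n<\sqrt p<s$, the lower bound holds but our upper bound does not apply. The exponent $C(\delta)$ is very large, so a practical method attaining (2) is still needed. It would also be of interest to find the boundary for unbalanced classes and for more than two classes, where third moments of the labels supply additional information.

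## References

[1] B. Barak, J. Kelner and D. Steurer. Rounding sum-of-squares relaxations. *STOC*, 2014.

[2] R.-D. Buhai, P. K. Kothari and D. Steurer. Algorithms approaching the threshold for semi-random planted clique. *STOC*, 2023.

[3] T. T. Cai, J. Ma and L. Zhang. CHIME: Clustering of high-dimensional Gaussian mixtures with EM algorithm and its optimality. *Ann. Statist.*, 47, 2019.

[4] T. T. Cai and L. Zhang. A sparse PCA approach to clustering. arXiv preprint, February 2016.

[5] D. Davis, M. Díaz and K. Wang. Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602, 2021.

[6] L. De Lathauwer, J. Castaing and J.-F. Cardoso. Fourth-order cumulant-based blind identification of underdetermined mixtures. *IEEE Trans. Signal Process.*, 55, 2007.

[7] I. Diakonikolas, D. M. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

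[8] J. A. Gagnon-Bartsch and T. P. Speed. Using control genes to correct for unwanted variation in microarray data. *Biostatistics*, 13, 2012.

[9] S. B. Hopkins, T. Schramm, J. Shi and D. Steurer. Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors. *STOC*, 2016.

[10] C. Huang and Y. Gu. Covariance projected spectral clustering for high-dimensional anisotropic mixtures: practical algorithm and optimal rates. arXiv:2502.02580, 2025.

[11] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[12] J. Jin, Z. T. Ke and W. Wang. Phase transitions for high dimensional clustering and related problems. *Ann. Statist.*, 45, 2017.

[13] J. Jin and W. Wang. Influential features PCA for high dimensional clustering. *Ann. Statist.*, 44, 2016.

[14] S. Kumar, P. Sarkar, K. Tian and P. Zhang. Combinatorial sparse PCA beyond the spiked identity model. arXiv:2603.02607, 2026.

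[15] M. Löffler, A. S. Wein and A. S. Bandeira. Computationally efficient sparse clustering. *Inf. Inference*, 11, 2022.

[16] C. Mao and A. S. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.

[17] T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 50, 2022.

[18] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

[19] N. Verzelen and E. Arias-Castro. Detection and feature selection in sparse mixture models. *Ann. Statist.*, 45, 2017.
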